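\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\PMI}{PMI}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[lemma]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[lemma]

\begin{document}

\title{Context Vectors Need up to Twice the Dimensions\\ to be Reflections of Word Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Assylbekov and Takhanov proposed to halve the size of a word embedding model by making each context vector a reflection of the corresponding word vector. We ask how many dimensions such a tied model needs in order to fit symmetric data as well as an untied model of dimension $d$. For convex losses with condition number $\kappa$, the worst-case answer is exactly $\lceil 2\kappa d/(\kappa+1)\rceil$. For skip-gram with at least two negative samples and $d\ge2$, it is exactly $2d$, with exactly half of the dimensions reflected. Thus tying may save no parameters at all. We also determine when tying is free for every target in weighted least squares. In dimension one, this happens if and only if the weight matrix has a single positive eigenvalue. In dimension one less than the vocabulary size, it happens if and only if the reciprocal weights form a positive semidefinite matrix. In between, for weights that are constant on classes of two or more words, it happens if and only if the weight matrix has rank one.
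\end{abstract}

\section{Introduction and Main Result}
Co-occurrence in a symmetric window does not distinguish a word from its context, and yet models such as word2vec \citep{mikolov} store separate vectors for the two roles. It is tempting to conclude that one of the two is redundant. This paper measures how much of it can be removed without increasing the training loss.

\medskip
\noindent\textbf{Notation}: Vectors and matrices are real and set in bold. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Frobenius) norm and inner product, $\mb 1$ for the all-ones vector, and $\mb e_i$ for the coordinate vectors. The entrywise product is $\odot$, and $\mb x^2=\mb x\odot\mb x$. A \emph{weight matrix} is a symmetric matrix $\mb H$ with positive entries. For such a matrix we put $\langle\mb X,\mb Y\rangle_{\mb H}=\sum_{i,j}H_{ij}X_{ij}Y_{ij}$, $\|\mb X\|_{\mb H}^2=\langle\mb X,\mb X\rangle_{\mb H}$, and $H(\mb x,\mb y)=\mb x^\top\mb H\mb y$.

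\medskip
The vocabulary is $\{1,\ldots,n\}$. We compare two kinds of models.
\begin{itemize}
\item A \emph{model of dimension $d$} gives each word $i$ a word vector $\mb w_i\in\mathbb R^d$ and a context vector $\mb c_i\in\mathbb R^d$. These form the rows of $n\times d$ matrices $\mb W$ and $\mb C$. The \emph{score matrix} $\mb M=\mb W\mb C^\top$ is an arbitrary matrix of rank at most $d$.
\item A model is \emph{tied} if $\mb c_i=\mb Q\mb w_i$ for all $i$, where $\mb Q=\diag(\pm1,\ldots,\pm1)$. If $\mb Q$ has $l$ plus signs and $m$ minus signs, the score matrix is an arbitrary symmetric matrix with at most $l$ positive and $m$ negative eigenvalues.
\end{itemize}
Tied models of dimension $D$ therefore correspond to symmetric matrices of rank at most $D$. Our assumptions concern only the loss.

\begin{assum}\label{as:sym}
The loss is a differentiable convex function $\Loss$ of the score matrix, and $\Loss(\mb M^\top)=\Loss(\mb M)$ for all $\mb M$.
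\end{assum}
\noindent We have two examples in mind. The first is skip-gram with $k$ negative samples (SGNS), in the form derived by \citet{levy}:
\begin{equation}\label{eq:sgns}
\Loss(\mb M)=\sum_{i,j}\Big[p_{ij}\ln\big(1+e^{-M_{ij}}\big)+k\,p_ip_j\ln\big(1+e^{M_{ij}}\big)\Big].
\end{equation}
Here $p_i$ are the unigram probabilities and $p_{ij}=p_{ji}$ are the co-occurrence probabilities. The second is weighted least squares with a symmetric target $\mb A$:
\begin{equation}\label{eq:wls}
\Loss(\mb M)=\|\mb M-\mb A\|_{\mb H}^2 .
\end{equation}
Apart from bias terms and zero weights, GloVe \citep{pennington} has this form. So does the second-order expansion of \eqref{eq:sgns} studied by \citet{karkada}.

\begin{assum}\label{as:cond}
There are numbers $h_1,\ldots,h_n>0$ and $\kappa\ge1$ such that for all $\mb M$ and $\mb X$
\begin{equation}\label{eq:cond}
\sum_{i,j}h_ih_jX_{ij}^2\;\le\;\Loss(\mb M+\mb X)-\Loss(\mb M)-\langle\nabla\Loss(\mb M),\mb X\rangle\;\le\;\kappa\sum_{i,j}h_ih_jX_{ij}^2 .
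\end{equation}
\end{assum}
\noindent This is the usual condition number of low-rank optimization, as in \citet{liu}, except that the factors $h_i$ may absorb differences in word frequency. For \eqref{eq:wls} it says that $h_ih_j\le H_{ij}\le\kappa h_ih_j$. The SGNS loss does not satisfy \eqref{eq:cond} globally, and we treat it separately in Section~\ref{sec:sgns}.

The simplest tying, $\mb Q=\mb I$, damages SGNS embeddings \citep{press}. \citet{allen} point out that it cannot reproduce the negative eigenvalues of the pointwise mutual information (PMI) matrix. \citet{gulordava} learn a linear map between the two vectors instead. \citet{assylbekov} assume that this map is orthogonal, argue that it is then a reflection in about half of the dimensions, and train a tied SGNS model of the same dimension as the untied one. Whether a minimizer of the loss satisfies their assumption is a different question. It does, in suitable coordinates, when the scores fit a symmetric matrix of rank $d$ exactly. Some minimizer also does in unweighted least squares, by the theorem of \citet{eckart}; see \citet{banach} and \citet{friedland} for rank-one approximation of tensors. The same theorem handles weights of rank one, which is the case solved by \citet{karkada}. For general weights the minimization is NP-hard \citep{gillis}. \citet{hu} studies penalties that force the two factors to be equal.

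Two upper bounds on the tied dimension follow from existing ideas. Averaging $\mb M$ with $\mb M^\top$ gives $2d$. Iterative thresholding preserves symmetry, so the analysis of \citet{liu} gives about $(2\kappa-1)d$. We know of no earlier result that determines the true value. Our main theorem does so.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:sym} and \ref{as:cond}, for every model of dimension $d$ there is a tied model of dimension
\begin{equation}\label{eq:D}
D=\left\lceil\frac{2\kappa}{\kappa+1}\,d\right\rceil
\end{equation}
whose loss is no larger. For every $d\ge1$, $\kappa\ge1$ and $n\ge2d$ there is a loss of the form \eqref{eq:wls}, satisfying both assumptions, for which no smaller $D$ has this property.
\end{theorem}

\noindent The effect is already visible with two words. Let $\mb A=\diag(1,-1)$, with weight $1$ on the diagonal and $\frac12$ off it. Every symmetric matrix of rank one has loss at least $1$. The untied model $\mb W=\frac23(1,-1)^\top$, $\mb C=(1,1)^\top$ has loss $\frac23$. It reflects the second word and not the first, which no single $\mb Q$ can do.

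Two further theorems complement this one. Theorem~\ref{th:weights} in Section~\ref{sec:weights} describes the weight matrices for which no extra dimension is ever needed. Theorem~\ref{th:sgns} in Section~\ref{sec:sgns} shows that SGNS itself can need all $2d$ dimensions, on text generated by a Markov chain.

\section{Proof of Theorem \ref{th:main}}
We first replace the score matrix by its symmetric part, which lowers the loss and at most doubles the rank. We then spend the saved loss on discarding eigenvectors at random. Finally, we give an example in which this exchange cannot be improved. Throughout the section $\mb M=\mb W\mb C^\top$ is the score matrix of a model of dimension $d$, and
\[
\mb S=\tfrac12(\mb M+\mb M^\top),\qquad \mb N=\tfrac12(\mb M-\mb M^\top).
\]

\subsection{Symmetrization of the score matrix}
\begin{lemma}\label{lem:sym}
Under Assumption~\ref{as:sym}, $\Loss(\mb S)\le\Loss(\mb M)$. Moreover, $\rank\mb S\le\rank[\mb W\ \mb C]$, and $\mb S$ is the score matrix of a tied model of dimension $2d$ with $d$ signs of each kind.
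\end{lemma}
\begin{proof}
By convexity, $\Loss(\mb S)\le\frac12\Loss(\mb M)+\frac12\Loss(\mb M^\top)=\Loss(\mb M)$. The other two claims follow from
\[
\mb S=\tfrac14(\mb W+\mb C)(\mb W+\mb C)^\top-\tfrac14(\mb W-\mb C)(\mb W-\mb C)^\top.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:linear}
If the context vectors are any linear function of the word vectors, then $\rank[\mb W\ \mb C]\le d$. So tying by an arbitrary matrix never reaches a lower loss than tying by the best reflection, and all our lower bounds on the dimension apply to it as well.
\end{remark}

The substitution $M_{ij}\mapsto\sqrt{h_ih_j}\,M_{ij}$ preserves rank and commutes with transposition. In proving the upper bound we may therefore assume that all $h_i=1$. The function $t\mapsto\Loss(\mb S+t\mb N)$ is even, so $\langle\nabla\Loss(\mb S),\mb N\rangle=0$. The first inequality in \eqref{eq:cond} then gives
\begin{equation}\label{eq:saving}
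\Loss(\mb S)+\|\mb N\|^2\le\Loss(\mb M).
\end{equation}

\subsection{Random selection of eigenvectors}
Write $\mb S=\sum_{a=1}^r\lambda_a\mb u_a\mb u_a^\top$, where the $\mb u_a$ are orthonormal, all $\lambda_a\ne0$, and $r\le2d$. The next lemma shows that $\mb S$ can be far from rank $d$ only if the saving $\|\mb N\|^2$ is large. It is a form of the variational description of the spectral $k$-support norm \citep{argyriou,mcdonald}, and we include a direct proof.

\begin{lemma}\label{lem:q}
There are $q_1,\ldots,q_r\in(0,1]$ with $\sum_aq_a\le d$ such that
\begin{equation}\label{eq:q}
\sum_{a=1}^r\lambda_a^2\Big(\frac1{q_a}-1\Big)\le\|\mb N\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mb P$ be the orthogonal projector onto the column space of $\mb M$, and put $q_a=\|\mb P\mb u_a\|^2$. Then $q_a\le1$ and $\sum_aq_a\le\Tr(\mb P)\le d$. Since $\lambda_a=\mb u_a^\top\mb M\mb u_a=(\mb P\mb u_a)^\top\mb M\mb u_a$, we have $\lambda_a^2\le q_a\|\mb M\mb u_a\|^2$. In particular $q_a>0$, and
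\[
\sum_a\frac{\lambda_a^2}{q_a}\le\sum_a\|\mb M\mb u_a\|^2\le\|\mb M\|^2=\sum_a\lambda_a^2+\|\mb N\|^2.\qedhere
\]
\end{proof}

We now keep a random subset of the eigenvectors and rescale them so that the mean is unchanged. This device is known from unbiased low-rank approximation \citep{benzing,barnes}. What matters here is the choice of the probabilities.

\begin{lemma}\label{lem:sample}
There is a random symmetric matrix $\widetilde{\mb S}$, taking finitely many values, such that
\[
\rank\widetilde{\mb S}\le D\ \text{ always},\qquad \E[\rank\widetilde{\mb S}]\le\frac{2\kappa d}{\kappa+1},\qquad \E[\Loss(\widetilde{\mb S})]\le\Loss(\mb M).
\]
If $\kappa>1$ and $r<2d$, the second inequality is strict.
\end{lemma}
\begin{proof}
The function $\varphi(q)=\kappa q/(1+(\kappa-1)q)$ is increasing and concave on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$. Put $t_a=\varphi(q_a)\in(0,1]$, so that
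\begin{equation}\label{eq:odds}
\frac1{t_a}-1=\frac1\kappa\Big(\frac1{q_a}-1\Big).
\end{equation}
Pad the list $q_1,\ldots,q_r$ with zeros to length $2d$. Its average is at most $\frac12$, so by Jensen's inequality
\begin{equation}\label{eq:jensen}
\sum_{a=1}^rt_a\le2d\,\varphi\big(\tfrac12\big)=\frac{2\kappa d}{\kappa+1}.
\end{equation}
For $\kappa>1$ the function $\varphi$ is strictly concave. Equality then requires all $2d$ numbers to equal $\frac12$, and hence $r=2d$.

Since $D$ is an integer, the polytope $\{\mb x\in[0,1]^r:\sum_ax_a\le D\}$ has all its vertices in $\{0,1\}^r$. By \eqref{eq:jensen} it contains $(t_1,\ldots,t_r)$. So there are random variables $\xi_a\in\{0,1\}$ with $\E[\xi_a]=t_a$ and $\sum_a\xi_a\le D$. Let
\[
\widetilde{\mb S}=\sum_{a=1}^r\frac{\xi_a}{t_a}\,\lambda_a\mb u_a\mb u_a^\top .
\]
Its rank is $\sum_a\xi_a$, which proves the claims about the rank. Further, $\E[\widetilde{\mb S}]=\mb S$, and by \eqref{eq:odds} and \eqref{eq:q}
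\[
\E\|\widetilde{\mb S}-\mb S\|^2=\sum_a\lambda_a^2\Big(\frac1{t_a}-1\Big)\le\frac{\|\mb N\|^2}{\kappa}.
\]
The second inequality in \eqref{eq:cond}, together with \eqref{eq:saving}, now yields
\begin{equation}\label{eq:major}
\E[\Loss(\widetilde{\mb S})]\le\E\Big[\Loss(\mb S)+\langle\nabla\Loss(\mb S),\widetilde{\mb S}-\mb S\rangle+\kappa\|\widetilde{\mb S}-\mb S\|^2\Big]\le\Loss(\mb S)+\|\mb N\|^2\le\Loss(\mb M),
\end{equation}
as claimed.
\end{proof}

Some value of $\widetilde{\mb S}$ has loss at most $\Loss(\mb M)$. This proves the first part of Theorem~\ref{th:main}.

\begin{remark}
The tied model can be computed without randomness or retraining. Among symmetric matrices of rank at most $D$, the quadratic function in the middle of \eqref{eq:major} is minimized by keeping the $D$ eigenvalues of largest modulus of $\mb S-\frac1{2\kappa}\nabla\Loss(\mb S)$. So it is enough to symmetrize, take one gradient step, and truncate.
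\end{remark}

\subsection{The dimension cannot be lowered}
We use two groups of words that ask for opposite signs. The fact that definite blocks of opposite signs raise the rank of a symmetric matrix is also used in symmetric matrix completion \citep{bernstein}. On the first $2d$ words let
\begin{equation}\label{eq:example}
\mb A=\begin{bmatrix}\mb I&\mb 0\\ \mb 0&-\mb I\end{bmatrix},\qquad
\mb H=\begin{bmatrix}\mb 1\mb 1^\top&\frac1\kappa\mb 1\mb 1^\top\\[2pt] \frac1\kappa\mb 1\mb 1^\top&\mb 1\mb 1^\top\end{bmatrix},
\end{equation}
with blocks of size $d\times d$. Let the remaining entries of $\mb A$ be zero, and let the remaining weights be arbitrary in $[1/\kappa,1]$. The loss \eqref{eq:wls} satisfies Assumption~\ref{as:cond} with $h_i=\kappa^{-1/2}$.

\begin{lemma}\label{lem:lower}
For this loss, some model of dimension $d$ has loss $2d/(\kappa+1)$, whereas every symmetric matrix $\mb Z$ has $\Loss(\mb Z)\ge2d-\rank\mb Z$.
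\end{lemma}
\begin{proof}
Let $s=\kappa/(\kappa+1)$. The matrix $s\left[\begin{smallmatrix}\mb I&\mb I\\-\mb I&-\mb I\end{smallmatrix}\right]$, padded with zeros, has rank $d$ and loss
\[
2d(1-s)^2+\frac{2ds^2}{\kappa}=\frac{2d}{\kappa+1}.
\]
Now let $\mb Z$ have $l$ positive and $m$ negative eigenvalues. Its first diagonal block has at most $l$ positive eigenvalues, so the squared distance of this block from $\mb I$ is at least $d-l$. Likewise, the squared distance of the second block from $-\mb I$ is at least $d-m$. Hence $\Loss(\mb Z)\ge2d-l-m$.
\end{proof}

A tied model that matches the untied one must therefore have dimension at least $2d-2d/(\kappa+1)=2\kappa d/(\kappa+1)$. This completes the proof of Theorem~\ref{th:main}.

\begin{remark}
Let $\kappa>1$. By Lemmas~\ref{lem:sample} and~\ref{lem:lower}, every model of dimension $d$ has loss at least $2d/(\kappa+1)$ in this example, with equality only if $r=2d$. So at every minimizer the $2d$ columns of $\mb W$ and $\mb C$ are linearly independent. An arbitrarily small departure from constant weights can thus destroy every linear relation between word and context vectors.
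\end{remark}

The bound is attained by a large family of weights. Call two distinct words \emph{twins} if their rows in $\mb H$ are proportional. Dividing $H_{ij}$ by $\sqrt{H_{ii}H_{jj}}$ amounts to the rescaling of scores and targets used above, and after it twins have equal rows.

\begin{corollary}
Let $\mb H$ be a positive semidefinite weight matrix in which every word has at least $d-1$ twins, and let $\gamma=\min_{i,j}H_{ij}/\sqrt{H_{ii}H_{jj}}$. The least tied dimension that matches all models of dimension $d$ for all symmetric targets is $\lceil2d/(1+\gamma)\rceil$.
\end{corollary}
\begin{proof}
After rescaling, the weights lie in $[\gamma,1]$, so the upper bound holds with $\kappa=1/\gamma$. If $\gamma<1$, two words attaining the minimum, each with $d-1$ of its twins, carry the weights \eqref{eq:example}, and Lemma~\ref{lem:lower} applies. If $\gamma=1$, take any symmetric target of rank $d$.
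\end{proof}

\section{Weights for which tying is free}\label{sec:weights}
Call a weight matrix $\mb H$ \emph{$d$-reflective} if, for every symmetric $\mb A$, the minimum of $\|\mb M-\mb A\|_{\mb H}$ over matrices of rank at most $d$ is attained at a symmetric matrix. Weights of rank one are $d$-reflective for all $d$; this is the case $\kappa=1$ of Theorem~\ref{th:main}. In the two extreme dimensions there are many others.

\begin{theorem}\label{th:weights}
Let $\mb H$ be an $n\times n$ weight matrix with $n\ge2$, and let $\mb K=[1/H_{ij}]$.
\begin{itemize}
\item[(a)] $\mb H$ is $1$-reflective if and only if it has exactly one positive eigenvalue.
\item[(b)] $\mb H$ is $(n-1)$-reflective if and only if $\mb K$ is positive semidefinite.
\item[(c)] If $2\le d\le n-2$ and every word has a twin, then $\mb H$ is $d$-reflective if and only if it has rank one.
\end{itemize}
\end{theorem}
\noindent We prove (a) directly. We then reduce higher dimensions to dimension one by merging words, and use this reduction for (b) and (c).

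\subsection{Dimension one}
\begin{lemma}\label{lem:one_suff}
If $\mb H$ has exactly one positive eigenvalue, then it is $1$-reflective.
\end{lemma}
\begin{proof}
The form $H$ is not positive definite on any plane. So whenever $H(\mb z,\mb z)>0$, it satisfies the classical reverse Cauchy--Schwarz inequality
\begin{equation}\label{eq:reverse}
H(\mb z,\mb y)^2\ge H(\mb z,\mb z)\,H(\mb y,\mb y)\qquad\text{for all }\mb y.
\end{equation}
Note also that $\|\mb u\mb v^\top\|_{\mb H}^2=H(\mb u^2,\mb v^2)$.

Let $\mb M=\mb u\mb v^\top$ be nonsymmetric. Scale $\mb u$ and $\mb v$ reciprocally so that $H(\mb u^2,\mb u^2)=H(\mb v^2,\mb v^2)$. Put
\[
\mb a=\frac{\mb u+\mb v}2,\qquad\mb b=\frac{\mb u-\mb v}2,\qquad\mb z=\frac{\mb u^2+\mb v^2}2=\mb a^2+\mb b^2,\qquad\mb y=\frac{\mb u^2-\mb v^2}2 .
\]
The numbers $\alpha=\|\mb a\mb a^\top\|_{\mb H}$ and $\beta=\|\mb b\mb b^\top\|_{\mb H}$ are positive, because $\mb M$ is not symmetric. Our scaling gives $H(\mb z,\mb y)=0$, so $H(\mb y,\mb y)\le0$ by \eqref{eq:reverse}. Since $H(\mb a^2,\mb b^2)\ge0$, the same inequality gives $H(\mb a^2,\mb b^2)\ge\alpha\beta$. Therefore
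\[
\|\mb M\|_{\mb H}^2=H(\mb z+\mb y,\mb z-\mb y)=H(\mb z,\mb z)-H(\mb y,\mb y)\ge H(\mb z,\mb z)\ge(\alpha+\beta)^2 .
\]
Let $\widetilde{\mb S}$ equal $\frac{\alpha+\beta}\alpha\mb a\mb a^\top$ with probability $\frac\alpha{\alpha+\beta}$, and $-\frac{\alpha+\beta}\beta\mb b\mb b^\top$ otherwise. Then $\|\widetilde{\mb S}\|_{\mb H}=\alpha+\beta$ and $\E[\widetilde{\mb S}]=\mb a\mb a^\top-\mb b\mb b^\top=\frac12(\mb M+\mb M^\top)$. For symmetric $\mb A$ it follows that
\[
\E\|\widetilde{\mb S}-\mb A\|_{\mb H}^2=(\alpha+\beta)^2-2\langle\mb M,\mb A\rangle_{\mb H}+\|\mb A\|_{\mb H}^2\le\|\mb M-\mb A\|_{\mb H}^2 .
\]
So one of the two values of $\widetilde{\mb S}$ is at least as good as $\mb M$.
\end{proof}

\begin{lemma}\label{lem:one_nec}
If $\mb H$ has at least two positive eigenvalues, then it is not $1$-reflective.
\end{lemma}
\begin{proof}
There is an eigenvector $\mb f$ with a positive eigenvalue that is orthogonal to the positive Perron eigenvector of $\mb H$. Its positive and negative parts $\mb f_+,\mb f_-\ge0$ are both nonzero. From $H(\mb f_+,\mb f)>0>H(\mb f_-,\mb f)$ we get
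\[
0<H(\mb f_+,\mb f_-)<\min\big\{H(\mb f_+,\mb f_+),\,H(\mb f_-,\mb f_-)\big\}.
\]
Choose nonnegative $\mb a,\mb b$ with $\mb a^2$ proportional to $\mb f_+$, $\mb b^2$ proportional to $\mb f_-$, and $\|\mb a\mb a^\top\|_{\mb H}=\|\mb b\mb b^\top\|_{\mb H}=1$. They have disjoint supports, and $H(\mb a^2,\mb b^2)<1$. Take $\mb A=\mb a\mb a^\top-\mb b\mb b^\top$.

The best multiple of a matrix $\mb M\ne\mb 0$ has loss $\|\mb A\|_{\mb H}^2-g(\mb M)^2$, where $g(\mb M)=|\langle\mb A,\mb M\rangle_{\mb H}|/\|\mb M\|_{\mb H}$. It suffices to show that no matrix $\mb x\mb x^\top$ maximizes $g$ among matrices of rank one.

If $\mb x$ vanishes on the support of $\mb a$ or on that of $\mb b$, then $g(\mb x\mb x^\top)\le1$ by the Cauchy--Schwarz inequality, whereas
\[
g\big((\mb a+\mb b)(\mb a-\mb b)^\top\big)=\frac2{\sqrt{2+2H(\mb a^2,\mb b^2)}}>1 .
\]
Otherwise the sum $\langle\mb A,\mb x\mb x^\top\rangle_{\mb H}=\sum_{i,j}H_{ij}A_{ij}x_ix_j$ has diagonal terms of both signs. Let $u_i=|x_i|$, and obtain $\mb v$ from $\mb u$ by changing the sign on the support of $\mb b$. Then $\|\mb u\mb v^\top\|_{\mb H}=\|\mb x\mb x^\top\|_{\mb H}$ and
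\[
\langle\mb A,\mb u\mb v^\top\rangle_{\mb H}=\sum_{i,j}|H_{ij}A_{ij}x_ix_j|>|\langle\mb A,\mb x\mb x^\top\rangle_{\mb H}|.\qedhere
\]
\end{proof}
\noindent A weight matrix has positive trace and hence a positive eigenvalue, so Lemmas~\ref{lem:one_suff} and~\ref{lem:one_nec} prove part (a).

\subsection{Merging words}
A very large component of rank $d-1$ in the target occupies all dimensions but one. The remaining dimension sees a smaller vocabulary with new weights.

\begin{lemma}\label{lem:merge}
Let $\mb H$ be $d$-reflective, where $1\le d\le n-1$, and let $m=n-d+1$. Let $\bnu_1,\ldots,\bnu_m\in\mathbb R^n$ be nonzero nonnegative vectors with disjoint supports. Then the $m\times m$ matrix $\mb H'$ with entries $H'_{ab}=1/K(\bnu_a,\bnu_b)$ has exactly one positive eigenvalue.
\end{lemma}
\begin{proof}
By part (a), it is enough to show that $\mb H'$ is $1$-reflective. Let $\bPi$ be the $m\times n$ matrix with entries $\sqrt{\nu_{ai}}$. Different entries of $\bPi\mb X\bPi^\top$ depend on disjoint sets of entries of $\mb X$. Applying the Cauchy--Schwarz inequality and its equality case to each of them, we obtain
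\begin{equation}\label{eq:quotient}
\min\big\{\|\mb X\|_{\mb H}:\bPi\mb X\bPi^\top=\mb Y\big\}=\|\mb Y\|_{\mb H'}\qquad\text{for all }\mb Y\in\mathbb R^{m\times m}.
\end{equation}

Fix a symmetric $m\times m$ target $\mb B$. Let $\mb T$ be an invertible $n\times n$ matrix whose last $m$ rows form $\bPi$, and put
\[
\mb A_t=\mb T^{-1}\begin{bmatrix}t\,\mb I_{d-1}&\mb 0\\\mb 0&\mb B\end{bmatrix}\mb T^{-\top}.
\]
For $\mb X$ in a bounded set and large $t$, the upper left block of $\mb T(\mb A_t+\mb X)\mb T^\top$ is invertible. Its Schur complement is
\begin{equation}\label{eq:schur}
\mb B+\bPi\mb X\bPi^\top+O(1/t),
\end{equation}
where the error term does not depend on the lower right block. The matrix $\mb A_t+\mb X$ has rank at most $d$ exactly when \eqref{eq:schur} has rank at most one.

Let $\mb B+\mb Y$ be a best approximation of $\mb B$ of rank at most one in the norm $\|\cdot\|_{\mb H'}$, and let $\mb X$ attain \eqref{eq:quotient}. Changing the lower right block of $\mb T\mb X\mb T^\top$ by $O(1/t)$ makes \eqref{eq:schur} equal to $\mb B+\mb Y$. Thus $\mb A_t$ is within $\|\mb Y\|_{\mb H'}+O(1/t)$ of a matrix of rank at most $d$. Since $\mb H$ is $d$-reflective, there are symmetric $\mb X_t$ with
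\[
\rank(\mb A_t+\mb X_t)\le d,\qquad\|\mb X_t\|_{\mb H}\le\|\mb Y\|_{\mb H'}+O(1/t).
\]
Let $\mb X_\infty$ be a limit point of $\mb X_t$ as $t\to\infty$. By \eqref{eq:schur}, the symmetric matrix $\mb B+\bPi\mb X_\infty\bPi^\top$ has rank at most one. By \eqref{eq:quotient}, its distance from $\mb B$ is at most $\|\mb X_\infty\|_{\mb H}\le\|\mb Y\|_{\mb H'}$. So it is a best approximation.
\end{proof}

\begin{corollary}
If $H_{ij}^2<H_{ii}H_{jj}$ for some pair of words, then $\mb H$ is not $d$-reflective for any $1\le d\le n-1$.
\end{corollary}
\begin{proof}
Take the $\bnu_a$ to be coordinate vectors, including $\mb e_i$ and $\mb e_j$. Then $\mb H'$ has a positive definite $2\times2$ principal submatrix, and hence two positive eigenvalues.
\end{proof}

\subsection{Higher dimensions}
\begin{proof}[Proof of Theorem~\ref{th:weights}(b)]
Suppose that $K(\mb z,\mb z)<0$ for some $\mb z$. Since $\mb K$ has positive entries, the positive and negative parts $\mb z_\pm$ are both nonzero, and
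\[
K(\mb z_+,\mb z_-)>\tfrac12\big(K(\mb z_+,\mb z_+)+K(\mb z_-,\mb z_-)\big)\ge\sqrt{K(\mb z_+,\mb z_+)K(\mb z_-,\mb z_-)}.
\]
The $2\times2$ matrix $\mb H'$ built from $\mb z_+$ and $\mb z_-$ is then positive definite. By Lemma~\ref{lem:merge}, $\mb H$ is not $(n-1)$-reflective.

Conversely, let $\mb K$ be positive semidefinite, let $\mb A$ be symmetric, and let $\mb A+\mb X$ be singular. We construct a symmetric singular matrix within $\|\mb X\|_{\mb H}$ of $\mb A$. Choose $\mb x$ with $(\mb A+\mb X)\mb x=\mb 0$ and $K(\mb x^2,\mb x^2)=1$. The diagonal matrix $\bDelta=\diag(\mb K\mb x^2)$ is positive definite, and $\|\bDelta^{1/2}\mb x\|=1$. For every $i$,
\[
(\mb A\mb x)_i^2=\Big(\sum_jX_{ij}x_j\Big)^2\le\Delta_{ii}\sum_jH_{ij}X_{ij}^2,
\]
so $\|\bDelta^{-1/2}\mb A\mb x\|\le\|\mb X\|_{\mb H}$. Hence the symmetric matrix $\bDelta^{-1/2}\mb A\bDelta^{-1/2}$ has an eigenvalue $\tau$ with $|\tau|\le\|\mb X\|_{\mb H}$. That is, $\mb A\mb v=\tau\bDelta\mb v$ for some $\mb v\ne\mb 0$.

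We claim that $\bDelta\mb v$ lies in the compact convex set $\mathcal Z=\{\mb Z\mb v:\mb Z=\mb Z^\top,\ \|\mb Z\|_{\mb H}\le1\}$. For any $\mb y$, the Cauchy--Schwarz inequality for the form $K$ gives
\begin{align*}
(\mb y^\top\bDelta\mb v)^2=K(\mb y\odot\mb v,\mb x^2)^2&\le K(\mb y\odot\mb v,\mb y\odot\mb v)=\sum_{i,j}K_{ij}(y_iv_j)(v_iy_j)\\
&\le\sum_{i,j}K_{ij}\Big(\frac{y_iv_j+v_iy_j}2\Big)^2=\Big(\max_{\mb z\in\mathcal Z}\mb y^\top\mb z\Big)^2 .
\end{align*}
The last equality holds because $\mb y^\top\mb Z\mb v=\langle\mb Z,\frac12(\mb y\mb v^\top+\mb v\mb y^\top)\rangle$, and the norms $\|\cdot\|_{\mb H}$ and $\|\cdot\|_{\mb K}$ are dual on symmetric matrices. So no hyperplane separates $\bDelta\mb v$ from $\mathcal Z$, and $\bDelta\mb v=\mb Z\mb v$ for a symmetric $\mb Z$ with $\|\mb Z\|_{\mb H}\le1$. The matrix $\mb A-\tau\mb Z$ is symmetric, annihilates $\mb v$, and lies within $|\tau|\le\|\mb X\|_{\mb H}$ of $\mb A$.
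\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weights}(c)]
Only necessity remains. Rescale $\mb H$ to have unit diagonal. If its rank is not one, there are words $i,j$ with $s:=K_{ij}\ne1$. Let $i'$ and $j'$ be twins of $i$ and $j$. These four words are distinct, since twins have equal rows and the rows $i$ and $j$ differ. Apply Lemma~\ref{lem:merge} with
\[
\bnu_1=\mb e_i,\qquad\bnu_2=\mb e_j,\qquad\bnu_3=\tfrac12(\mb e_{i'}+\mb e_{j'}),
\]
and with $m-3$ coordinate vectors of other words. This is possible because $0\le m-3\le n-4$. With $\mu=2/(1+s)$, the leading $3\times3$ block of $\mb H'$ is
\[
\begin{bmatrix}1&1/s&\mu\\1/s&1&\mu\\\mu&\mu&\mu\end{bmatrix}.
\]
Its quadratic form at $(x/2,\,x/2,\,y)$ equals
\[
\frac{1+s}{2s}\,x^2+2\mu xy+\mu y^2=\frac{(1-s)^2}{2s(1+s)}\,x^2+\mu(x+y)^2 .
\]
This is positive definite in $(x,y)$. So $\mb H'$ has at least two positive eigenvalues, and $\mb H$ is not $d$-reflective.
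\end{proof}

\begin{remark}
The hypothesis on twins cannot simply be dropped from (c). For $0<\gamma<1$, the matrix $\mb 1\mb 1^\top-\gamma\mb I$ is $d$-reflective for all $d$. Indeed, $(1-\gamma)x^2=\min_y\big[(x-y)^2+\frac{1-\gamma}\gamma y^2\big]$. The weighted problem is therefore a penalized minimum, over diagonal matrices $\mb Y$, of unweighted problems with the symmetric targets $\mb A+\mb Y$, and each of these has a symmetric solution.
\end{remark}

\section{The cost of tying in the skip-gram model}\label{sec:sgns}
We return to the loss \eqref{eq:sgns}. For a stationary text $(X_s)_{s\in\mathbb Z}$ and a window of $\ell$ words on each side,
\[
p_i=\Pr(X_0=i),\qquad p_{ij}=\frac1{2\ell}\sum_{0<|s|\le\ell}\Pr(X_0=i,\ X_s=j),\qquad \PMI_{ij}=\ln\frac{p_{ij}}{p_ip_j}.
\]
The $(i,j)$ term of \eqref{eq:sgns} has second derivative $(p_{ij}+kp_ip_j)/\big(4\cosh^2(M_{ij}/2)\big)$. The proof of Theorem~\ref{th:main} uses the lower bound in \eqref{eq:cond} only along the segment from $\mb S$ to $\mb M$. So for a model with all $|M_{ij}|\le B$, the tied dimension \eqref{eq:D} suffices with
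\[
\kappa=\cosh^2(B/2)\,\frac{k+\max_{i,j}e^{\PMI_{ij}}}{k+\min_{i,j}e^{\PMI_{ij}}}.
\]
Without any such bound, $2d$ suffices by Lemma~\ref{lem:sym}.

The example \eqref{eq:example} does not show that $2d$ is needed for SGNS. Here the text determines both the target and the weights. Moreover, pairs that seldom co-occur are not ignored: their scores must be made very negative, and this has to be done within the same $d$ dimensions. The next theorem shows that it can be done. By the \emph{excess loss} of a model we mean $\Loss(\mb M)-\inf\Loss$, where the infimum is over all $n\times n$ matrices.

\begin{theorem}\label{th:sgns}
Let $d\ge2$, $k\ge2$ and $\ell\ge1$ be integers. There is $\varepsilon_0>0$ with the following property. For every $\varepsilon>0$ and every multiple $n$ of $2kd$, there is a stationary Markov text on $n$ equally frequent words, with positive transition probabilities, for which
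\begin{itemize}
\item[(i)] some model of dimension $d$ has excess SGNS loss below $\varepsilon$;
\item[(ii)] every tied model with fewer than $d$ plus signs, or fewer than $d$ minus signs, has excess loss at least $\varepsilon_0$;
\item[(iii)] every model with $\rank[\mb W\ \mb C]<2d$ has excess loss at least $\varepsilon_0$.
\end{itemize}
\end{theorem}
\noindent Since the words are equally frequent, the customary smoothing of the negative-sampling distribution changes nothing here. The text switches rarely between two languages. In the first, words tend to repeat. In the second they avoid themselves, which is the behaviour that \citet{goldberg} gave as a reason for using two vectors.

\begin{proof}
\emph{The text.} We begin with two languages of $d$ words each, and enlarge the vocabulary at the end. Each word of language $a\in\{1,2\}$ has probability $\pi_a$, where $\pi_1=\frac1{2kd}$ and $\pi_2=\frac{2k-1}{2kd}$. With probability $\eta$, the next word is drawn afresh from this distribution. Otherwise the text stays in its current language $a$ and moves according to the stochastic matrix
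\[
\theta_a\mb I+\frac{1-\theta_a}d\mb 1\mb 1^\top,\qquad\theta_1=\frac1{2d},\quad\theta_2=-\frac1{2d}.
\]
The given distribution is stationary for every $\eta\in[0,1]$, and the $p_{ij}$ are continuous in $\eta$. All transitions have positive probability when $\eta>0$.

Let $\eta=0$ for the moment. Then $p_{ij}=0$ across the languages, and inside language $a$
\[
\frac{p_{ij}}{kp_ip_j}=\frac{1-\tau_a+d\tau_a\delta_{ij}}{kd\pi_a},\qquad\tau_a=\frac1\ell\sum_{s=1}^\ell\theta_a^s,
\]
where $\delta_{ij}$ is the Kronecker symbol. The $(i,j)$ term of \eqref{eq:sgns} is minimized at the logarithm of this ratio. So the optimal scores inside language $a$ form the matrix
\[
\mb A_a=\alpha_a\mb 1\mb 1^\top+\beta_a\mb I,\qquad\alpha_a=\ln\frac{1-\tau_a}{kd\pi_a},\qquad\beta_a=\ln\Big(1+\frac{d\tau_a}{1-\tau_a}\Big).
\]
We have $0<\tau_1\le\frac1{2d}\le\frac14$ and $-\frac1{2d}\le\tau_2<0$, while $kd\pi_1=\frac12$ and $kd\pi_2\ge\frac32$. Hence $\alpha_1,\beta_1>0$ and $\alpha_2,\beta_2<0$. It follows that $\mb A_1=\mb F_1^2$ and $\mb A_2=-\mb F_2^2$, where
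\[
\mb F_a=\sqrt{|\beta_a|}\;\mb I+\frac{\sqrt{|\beta_a|+d|\alpha_a|}-\sqrt{|\beta_a|}}d\,\mb 1\mb 1^\top
\]
is positive definite and has positive entries.

\emph{The untied model.} Let $\mb G=\diag(t,1/t,1,\ldots,1)$ and $\mb R=\diag(-1,1,\ldots,1)$, and put
\[
\mb W=\begin{bmatrix}\mb F_1\mb G\\-\mb F_2\mb R\end{bmatrix},\qquad\mb C=\begin{bmatrix}\mb F_1\mb G^{-1}\\\mb F_2\mb R\end{bmatrix}.
\]
As $t\to\infty$,
\[
\mb W\mb C^\top=\begin{bmatrix}\mb A_1&-t\,(\mb F_1\mb e_1)(\mb F_2\mb e_1)^\top+O(1)\\-t\,(\mb F_2\mb e_2)(\mb F_1\mb e_2)^\top+O(1)&\mb A_2\end{bmatrix}.
\]
The scores inside each language are optimal, and every score across the languages tends to $-\infty$. So for $\eta=0$ the excess loss tends to zero. Fix $t$ for which it is below $\varepsilon$. The infimum over $x$ of $p\ln(1+e^{-x})+q\ln(1+e^x)$ equals $(p+q)\ln(p+q)-p\ln p-q\ln q$, which is continuous in $p\ge0$. The excess loss of a fixed model is therefore continuous in $\eta$, and (i) holds for all small $\eta>0$.

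\emph{Tied models.} Let $\rho=\min_a|\beta_a|/(2d)$. A symmetric matrix whose entries are within $\rho$ of those of $\mb A_a$ differs from $\mb A_a$ by at most $|\beta_a|/2$ in operator norm, so it is definite with the same sign. Let $\mb Z$ be symmetric, with fewer than $d$ positive or fewer than $d$ negative eigenvalues. Then its first diagonal block is not positive definite, or its second is not negative definite. Hence there are words $i,j$ of one language $a$ with $|Z_{ij}-(\mb A_a)_{ij}|>\rho$.

For words $i,j$ of the same language, let $f_{ij}^\eta$ be the $(i,j)$ term of \eqref{eq:sgns} minus its minimum. This function is strictly convex, and its minimizer is continuous in $\eta$. Choose $\eta_0>0$ so that for $\eta\le\eta_0$ each of these minimizers is within $\rho/2$ of $(\mb A_a)_{ij}$. By continuity and compactness,
\[
\varepsilon_0:=\min f_{ij}^\eta\big((\mb A_a)_{ij}\pm\rho\big)>0,
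\]
where the minimum is over $\eta\in[0,\eta_0]$, all such pairs $i,j$, and both signs. This number depends only on $d$, $k$ and $\ell$. By convexity, the entry found above contributes at least $\varepsilon_0$ to the excess loss of $\mb Z$, and all other contributions are nonnegative. This proves (ii) for $\eta\le\eta_0$.

\emph{Enlarging the vocabulary.} Replace each word of language $a$ by $n\pi_a$ synonyms, one of which is chosen uniformly and independently at each occurrence. The result is a Markov text on $n$ equally frequent words with positive transition probabilities. Let $\Loss'$ be its loss, and let $\bPi$ be the $2d\times n$ matrix that averages over each set of synonyms. By Jensen's inequality, $\Loss'(\mb M)\ge\Loss(\bPi\mb M\bPi^\top)$, with equality when synonyms share their vectors. So $\inf\Loss'=\inf\Loss$, and (i) is preserved. For symmetric $\mb Z$, the matrix $\bPi\mb Z\bPi^\top$ has no more eigenvalues of either sign than $\mb Z$, so (ii) is preserved too.

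Finally, if $\rank[\mb W\ \mb C]<2d$, then by Lemma~\ref{lem:sym} the symmetric part of the score matrix has rank below $2d$ and no larger loss. It has fewer than $d$ eigenvalues of one sign, so (iii) follows from (ii).
\end{proof}

Take $\varepsilon<\varepsilon_0$. On this text, a tied model needs $2d$ dimensions to match the best untied model of dimension $d$, and so it has the same number $2nd$ of parameters. By (iii), the best untied model satisfies no relation $\mb u^\top\mb c_i=\mb v^\top\mb w_i$ valid for all $i$, other than the one with $\mb u=\mb v=\mb 0$.

The theorem also gives a worst-case reason for the ``half'' of \citet{assylbekov}. By Lemma~\ref{lem:sym} and (ii), a reflection fixed before training matches dimension $d$ on every text if and only if it has at least $d$ signs of each kind. The smallest such reflection has dimension $2d$ and flips exactly half of the coordinates.

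\section{Conclusion}
Symmetric data need not have symmetric optimal embeddings. The cost of enforcing a reflection is a factor of $2\kappa/(\kappa+1)$ in dimension, which equals $1$ for the singular value decomposition and approaches the factor $2$ that skip-gram can require. These are worst-case statements about training loss, so they are compatible with the good benchmark scores reported for tied models. It remains to measure the factor on natural corpora, and to classify the $d$-reflective weights for $2\le d\le n-2$ when some words have no twins.

\end{document}
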